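# A Sharp Consistency Threshold for Sobolev-Penalized Instrumental Quantile Estimation in Smooth Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how small the regularization parameter of the Tikhonov estimator of a quantile structural effect may be under a first-order Sobolev penalty. The regressor is scalar, and the designs are smooth, compactly supported and identified. Let $T$ be the sample size. The effective number of instruments $K$ grows polynomially, with exponent below $1/2$. The quantile indicator is smoothed with a polynomially small or zero bandwidth $b$, and the smoothing bias is negligible. We prove that a lower bound on the regularization parameter guarantees consistency in all such designs if and only if it is at least of order $\{\sqrt K(\log T)^{3/4}+Kb\}/T$. Earlier guarantees require order $K/T$ or more. The exponent $3/4$ is that of the Leighton–Shor matching theorem. Just below the threshold we construct designs in which the estimator is inconsistent, although the risk of its linearization tends to zero.

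**Keywords and phrases:** Quantile Regression, Instrumental Variable, Tikhonov Regularization, Many Instruments, Chaining.

**JEL classification:** C13, C14, C26. **AMS classification:** 62G08, 62G20.

## 1 Introduction

In a nonseparable model with outcome $Y$, regressor $X$ and instrument $Z\in\mathbb R^d$, the quantile structural effect solves $P[Y\le\varphi_0(X)\mid Z]=\tau$ (Chernozhukov and Hansen (2005), Chernozhukov, Imbens and Newey (2007)). This equation is ill-posed. Chernozhukov, Gagliardini and Scaillet (CGS, 2008) estimate its solution by adding the penalty $\lambda_T(\|\varphi\|^2+\|\varphi'\|^2)$ to a minimum distance criterion, which defines the Q-TiR estimator. They stress that this penalty asks little of $\lambda_T$. With bandwidth $h$ and a kernel of order $m$, their Proposition 2 gives consistency when $\lambda_T\to0$ is at least of order
$$(\log T)^2\Big(\frac{\log T}{Th^{d+1}}+h^{2m}\Big).$$

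We find how far this requirement can be lowered in smooth designs. Write $K=h^{-d}$, and let the bandwidth $b$ for $(X,Y)$ differ from $h$. CGS take $b=h$, while $b=0$ gives the unsmoothed criterion. We assume $T^\kappa\le K\le T^{1/2-\kappa}$ and $b\le T^{-\kappa}$ for some $\kappa>0$. The threshold is
$$\ell_T:=\frac{\sqrt K\,(\log T)^{3/4}+Kb}{T}.\tag{1}$$

First, we prove consistency when $\lambda_T\to0$ is at least of order $\ell_T+b^{2m}$. Second, when $b^{2m}=O(\ell_T)$, we show that no sequence of smaller order can replace $\ell_T$. Even the power of the logarithm is exact. Third, under the same bias condition, we locate the transition to inconsistency in a fixed design with geometric spectrum. The counterexamples have a constant structural function and an exogenous regressor. For them, the expression that CGS obtain for the mean integrated square error (MISE) tends to zero, so the failure is invisible to linearization.

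Among earlier work, Gagliardini and Scaillet (2012) is the published version of CGS, and Horowitz and Lee (2007) study an $L^2$ penalty. The weakest requirement that we know for a compactifying penalty is due to Chen and Pouzo (2012). With a series first stage, they need $\lambda_T$ to be at least of order $K/T$, the size of the criterion at the truth. They cover far more general models than we do. For $d=1$, $m=4$ and $b=h=T^{-1/5}$, the CGS bound is $T^{-3/5}(\log T)^3$, the order $K/T$ is $T^{-4/5}$, and the sharp threshold is $T^{-9/10}(\log T)^{3/4}$.

Our proofs draw on two other literatures. The effect of moment variances on criteria with many moments is studied by Han and Phillips (2006) and Newey and Windmeijer (2009), and Kaplan and Sun (2017) study the variance reduction from smoothing quantile moments. The exponent $3/4$ originates in planar matching (Shor (1986), Leighton and Shor (1989), Talagrand (1994)). It also governs curves in white noise (Ding and Wirth (2023), Otto, Palmieri and Wagner (2025)). We adapt Talagrand's chaining of ellipsoids, and the multiscale construction of Shor and of Ding and Wirth. Here the process is quadratic in the data, the curve must nearly satisfy the moment restrictions, and the dependence on the local density decides consistency.

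Section 2 defines the estimator. Section 3 gives the sufficient condition, and Section 4 shows that it is sharp. The Appendices contain the regularity conditions and all proofs.

## 2 The model and the Q-TiR estimator

Let $Y=g(X,U)$, where $U$ is uniform on $(0,1)$ and independent of $Z$, and $g$ is strictly increasing in $U$. The variables $X,Y$ take values in $[0,1]$, and $Z$ takes values in $[0,1]^d$. Fix $\tau\in(0,1)$ and put $\varphi_0=g(\cdot,\tau)$.

Write $\|\cdot\|$ for the $L^2$ norm and $\|\varphi\|_H^2=\|\varphi\|^2+\|\varphi'\|^2$. The parameter set $\Theta$ consists of the absolutely continuous $\varphi:[0,1]\to[0,1]$ with $\|\varphi\|_H<\infty$. Define
$$\mathcal A(\varphi)(z)=P[Y\le\varphi(X)\mid Z=z],\qquad Q_\infty(\varphi)=E\big[(\mathcal A(\varphi)(Z)-\tau)^2\big].$$

**Assumption 1:** *The function $\varphi_0$ belongs to $\Theta$ and is the only zero of $Q_\infty$ in $\Theta$.*

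For a kernel $k$ with integral $\bar k(y)=\int_{-\infty}^yk$, the smoothed indicator is
$$S_t(\varphi)=\int_0^1\frac1b\,k\Big(\frac{x-X_t}b\Big)\,\bar k\Big(\frac{\varphi(x)-Y_t}b\Big)dx .$$
For $b=0$ we set $S_t(\varphi)=1\{Y_t\le\varphi(X_t)\}$.

The first stage is the matrix $L$ with entries $L_{ts}=k_{ts}/\sum_{r}k_{tr}$, and we allow two choices. The kernel first stage has $k_{ts}=\prod_{i\le d}k((Z_{s,i}-Z_{t,i})/h)$. The series first stage partitions $[0,1]^d$ into $K$ cubes of side $h$, and $k_{ts}$ indicates that $Z_s$ and $Z_t$ share a cube. With $|\cdot|$ the Euclidean norm, put
$$Q_T(\varphi)=T^{-1}\,|L(S(\varphi)-\tau)|^2 .$$

**Definition 1:** *A Q-TiR estimator is any $\hat\varphi\in\Theta$ at which $Q_T(\varphi)+\lambda_T\|\varphi\|_H^2$ is within $1/T$ of its infimum over $\Theta$.*

The kernel first stage with $b=h$ gives the CGS criterion for a product kernel. We absorb their factor $\tau(1-\tau)$ into $\lambda_T$. We omit trimming because our instrument density is bounded below.

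## 3 Consistency at the threshold

**Proposition 1:** *Let Assumptions 1 and A.1–A.3 hold. Let $\lambda_T>0$ be possibly random, with $\lambda_T\xrightarrow{p}0$ and $(\ell_T+b^{2m})/\lambda_T=O_p(1)$. Then*
$$\|\hat\varphi\|_H=O_p(1),\qquad Q_\infty(\hat\varphi)=O_p(\lambda_T),\qquad \sup_x|\hat\varphi(x)-\varphi_0(x)|\xrightarrow{p}0 .$$

**Proof:** Appendix 2.

The criterion is of order at least $K/T$ at the truth, but most of this noise does not depend on $\varphi$. To see why, condition on the instruments and write
$$W=L^\top L,\qquad \mu(\varphi)=ES(\varphi)-\tau,\qquad e(\varphi)=S(\varphi)-ES(\varphi).$$
Then
$$Ee_t^2=\tau(1-\tau)+(1-2\tau-\mu_t)\mu_t-E[S_t(1-S_t)].\tag{2}$$
Without smoothing, all curves that satisfy the moment restriction have the same residual variance. What a curve can gain from the noise is $\mathcal G(\varphi):=\mathcal P(\varphi)-\mathcal U(\varphi)$, where
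$$\mathcal P(\varphi)=\sum_tW_{tt}E[S_t(1-S_t)],\qquad \mathcal U(\varphi)=\sum_{s\ne t}W_{st}e_se_t .$$
We show that over a Sobolev ball of moderate radius $R$ this gain is at most of order
$$D(R):=\sqrt{KR}\,(\log T)^{3/4}+KbR .\tag{3}$$
The penalty charges $T\lambda_TR^2$, and $\ell_T=D(1)/T$.

## 4 Inconsistency below the threshold

### 4.1 A family of designs

Let $p$ and $q$ be $C^\infty$ densities on $\mathbb R$ that are positive on $(0,1)$ and zero elsewhere. We keep $p$ fixed throughout. Let $F$ be the c.d.f. of $p$ and $G$ the quantile function of $q$.

Take $Z$ uniform on $[0,1]^d$ and $X=F^{-1}(V)$, where
$$f_{V|Z}(v|z)=1+\sum_{j\ge1}s_j\cos(\pi jv)\cos(\pi jz_1),\qquad v\in[0,1].$$
The $s_j$ are positive and nonincreasing, decay faster than every power, and satisfy $\sum_js_j\le1/2$. Finally let $Y=G(U)$, with $U$ independent of $(X,Z)$. Then $\varphi_0\equiv G(\tau)$ and Assumption A.1 holds.

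For $\varphi=G\circ u\circ F$ we have
$$\mathcal A(\varphi)(z)-\tau=\gamma_0+\sum_{j\ge1}s_j\gamma_j\cos(\pi jz_1),\qquad \gamma_j=\int_0^1(u(v)-\tau)\cos(\pi jv)\,dv.\tag{4}$$
Hence Assumption 1 holds as well.

Put $\vartheta=\min\{\tau,1-\tau\}/2$. We call this a *valley design of level* $q_0\le1$ if the minimum of $q$ on $[G(\tau-\vartheta),G(\tau+\vartheta)]$ equals $q_0$ and is attained at $G(\tau)$. Bimodal densities give arbitrarily small levels.

For deterministic $\lambda_T$, define $R_T>0$ and $j_T$ by
$$D(R_T)=T\lambda_TR_T^2,\qquad j_T=\min\{j:s_j\le T^{-1/2}\}.$$
Thus $R_T$ is the Sobolev radius that the noise can pay for, and $j_T$ is the frequency beyond which the instrument detects little.

**Proposition 2:** *Let A.2 and A.3 hold, with $b^{2m}=O(\ell_T)$. Consider a valley design of level $q_0$ and a deterministic $\lambda_T$ such that $R_T=T^{o(1)}$ and $R_T/j_T\to\infty$. Then, with $r=q_0/\|q'\|_\infty$,*
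$$\limsup_{T\to\infty}P\big[\|\hat\varphi-\varphi_0\|\le r\big]\le C_0\,q_0^{1/8}.$$
*The constant $C_0$ depends only on $\tau,d,k,\kappa$ and $p$. The statement also holds along subsequences.*

**Proof:** Appendix 3.

The proof starts from the curves $g(x,\tau+\text{oscillation})$ with which CGS establish ill-posedness. Such a curve nearly satisfies the moment restriction, yet it runs through regions where observations are dense. We bend it at order $\log T$ finer scales, each time with slope of order $\sigma$. Every scale gains order $\sqrt{K\sigma}$ and adds order $\sigma^2$ to the squared norm. The choice $\sigma^2\log T=R^2$ produces the first term of (3). Curves near $\varphi_0$ lie where observations are sparse and cannot gain as much.

### 4.2 Sharpness of the threshold

**Proposition 3:** *Let A.2 and A.3 hold, with $b^{2m}=O(\ell_T)$. For a deterministic positive sequence $\underline\lambda_T\to0$, the following are equivalent.*

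*(i) In every design satisfying Assumptions 1 and A.1, we have $\|\hat\varphi-\varphi_0\|\xrightarrow{p}0$ whenever $\lambda_T\xrightarrow{p}0$ and $\underline\lambda_T/\lambda_T=O_p(1)$.*

*(ii) $\ell_T=O(\underline\lambda_T)$.*

*If (ii) fails, then for each $\varepsilon>0$ there are a valley design, $r>0$ and a deterministic $\lambda_T\to0$ with $\lambda_T\ge\underline\lambda_T$, such that $\limsup_TP[\|\hat\varphi-\varphi_0\|>r]\ge1-\varepsilon$.*

**Proof:** Appendix 4.

For the CGS estimator, take $b=h=T^{-\eta}$ with $2/(4m+d)\le\eta<1/(2d)$. The exact threshold then has order
$$\frac{(\log T)^{3/4}}{Th^{d/2}}\quad\text{if }d\le2,\qquad\qquad \frac1{Th^{d-1}}\quad\text{if }d\ge3 .$$
In the second case the binding effect comes from smoothing, since a steep curve lowers the variance of the smoothed indicators.

### 4.3 A geometric example

The counterexample in Proposition 3 depends on $\underline\lambda_T$. In a fixed design with geometric spectrum, the transition moves only by a power of $\log T$.

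**Proposition 4:** *Let A.2 and A.3 hold, with $b^{2m}=O(\ell_T)$. Consider a valley design with $s_j=3^{-j}$ and $C_0q_0^{1/8}<1$, where $C_0$ is as in Proposition 2. Let $\lambda_T\to0$ be deterministic, and put*
$$\ell_T^*=\frac{\sqrt K(\log T)^{-3/4}+Kb/\log T}{T}.$$
*(i) If $\lambda_T/\ell_T^*\to\infty$, then $\|\hat\varphi-\varphi_0\|\xrightarrow{p}0$.*

*(ii) If $\lambda_T/\ell_T^*\to0$ and $\ell^*_T/\lambda_T=T^{o(1)}$, then $\hat\varphi$ is inconsistent in $L^2$.*

**Proof:** Appendix 4.

Compare this with the MISE expression (17) of CGS. Its variance term is $O(1/(T\lambda_T))$, because the embedding of the Sobolev space into $L^2$ is Hilbert–Schmidt. Its bias term vanishes as $\lambda_T\to0$, because the derivative $\psi\mapsto q_0E[\psi(X)\mid Z]$ is injective. The expression therefore tends to zero in case (ii), while the true MISE does not. The conditions of CGS exclude these values of $\lambda_T$, and their formula cannot be extended to them.

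The lower bounds concern global minimization over $\Theta$. They are not minimax bounds, and they do not apply to a fixed low-dimensional approximation of $\Theta$. We leave open whether the term $b^{2m}$ is necessary when it dominates $\ell_T$.

## Appendices

Appendix 1 states the conditions and the properties of the first stage. Appendix 2 bounds the gain $\mathcal G$ from above. Appendix 3 constructs curves that attain the bound. Appendix 4 derives the last two propositions.

## Appendix 1: Regularity conditions

**A.1:** The sample is i.i.d., and $Z$ has a continuous positive density $f_Z$ on $[0,1]^d$. The conditional density $f(x,y|z)$ of $(X,Y)$ is $C^\infty$ on $\mathbb R^2\times[0,1]^d$ and vanishes for $(x,y)\notin[0,1]^2$.

**A.2:** The kernel $k$ is even, $C^1$ on $\mathbb R$, supported in $[-1,1]$ and of order $m\ge2$. Moreover $\min_{y\ge0}\bar k(y)>0$ and $\int\bar k(1-\bar k)>0$.

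**A.3:** The bandwidths are deterministic. For some $\kappa>0$, we have $T^\kappa\le K=h^{-d}\le T^{1/2-\kappa}$ and $0\le b\le T^{-\kappa}$.

Condition A.1 asks for more smoothness than CGS do. The last two requirements of A.2 hold for nonnegative kernels. They can be met at any order by shrinking a nonnegative kernel to width $\varepsilon$ and correcting its moments with a perturbation of size $O(\varepsilon^2)$.

Constants $C_0,c_0>0$ depend only on $\tau,d,k,\kappa$, the extreme values of $f_Z$ and, in valley designs, $p$. Constants $C,c>0$ may depend on the whole design. Both kinds may change from line to line. Inequalities are asserted for large $T$, and "w.p.a.1" means with probability approaching one. We identify a function of $z$ with the vector of its values at the $Z_t$.

**Lemma A.1:** *W.p.a.1, $\|L\|_{op}\le C_0$, $c_0K/T\le W_{tt}\le C_0K/T$ for all $t$, and $\sum_{s\ne t}W_{st}^2\ge c_0K$. On the same event, uniformly over any family of functions $\phi(z)$ that is bounded in every $C^l$ norm,*
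$$|\phi|^2+T\|\phi\|^2\le C(|L\phi|^2+1).\tag{5}$$

**Proof:** Cut $[0,1]^d$ into congruent cubes with side of order $h/\log T$. By Bernstein's inequality, w.p.a.1 all of them contain $1+o(1)$ times their expected number of instruments. Using A.2, we get $c_0T/K\le\sum_rk_{tr}\le C_0T/K$. Hence
$$|L_{ts}|\le C_0(K/T)\,1\{|Z_s-Z_t|_\infty\le h\}.$$
The absolute row and column sums of $L$ are thus bounded, and the upper bounds follow.

For the series first stage $W=L$, and the lower bounds are immediate. For the kernel first stage, the absolute value of the product kernel is bounded below on some cube in each orthant, so $W_{tt}=\sum_rL_{rt}^2\ge c_0K/T$. Also $|W_{st}-W_{tt}|\le C_0(K/T)|Z_s-Z_t|/h$. Each row of $W$ therefore has at least $c_0T/K$ entries above $c_0K/T$.

The rows of $L$ sum to one, so $|L\phi-\phi|\le C\sqrt T h\|\nabla\phi\|_\infty$. The cube counts give $\sqrt T\|\phi\|\le C|\phi|+C\sqrt Th\|\nabla\phi\|_\infty$. Sobolev interpolation gives $\|\nabla\phi\|_\infty\le C_\varepsilon\|\phi\|^{1-\varepsilon}$ for every $\varepsilon\in(0,1)$. Hence $h\|\nabla\phi\|_\infty=o(\|\phi\|+1/T)$, and (5) follows. ∎

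From now on we condition on instruments in this event. All bounds are uniform over it. An *array* is a vector whose $t$-th entry is a function of $(X_t,Y_t)$ bounded by $C_0$. Let $W^\circ$ be $W$ with its diagonal set to zero. For any vector $\eta$ and any centered array $\zeta$, Lemma A.1 gives
$$\begin{gathered}|W\eta|\le C_0|L\eta|,\qquad |W\eta|_\infty\le C_0\sqrt{K/T}\,|L\eta|,\\ \sum_sW_{st}^2\le C_0K/T,\qquad E(\zeta^\top W^\circ\zeta)^2\le C_0K.\end{gathered}\tag{6}$$

We use Bernstein's inequality in two forms. Let $a$ be deterministic, $\zeta$ a centered array with variances at most $v$, and $B$ a nonnegative array. Each of the bounds
$$|a^\top\zeta|\le C_0\big(|a|\sqrt{vx}+|a|_\infty x\big),\qquad \sum_t|a_t|B_t\le2\sum_t|a_t|EB_t+C_0|a|_\infty x\tag{7}$$
fails with probability at most $2e^{-x}$.

Finally, $\mu_t(\varphi)+\tau$ is the integral of a mollification of $f(\cdot,\cdot|Z_t)$ over the subgraph of $\varphi$. As functions of $z$, the $\mu(\varphi)$ are therefore bounded in every $C^l$ norm, and
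$$\sup_{\varphi,z}|\mu(\varphi)(z)-\mathcal A(\varphi)(z)+\tau|\le Cb^m.\tag{8}$$

## Appendix 2: Proof of Proposition 1

Let $\Theta'$ be either $\Theta$ or its intersection with a closed $L^2$ ball around $\varphi_0$. Fix $\alpha>0$ such that
$$\|f(\cdot,\varphi(\cdot)|z)\|\le\alpha\quad\text{for all }\varphi\in\Theta'\text{ and all }z.$$
We track $\alpha$ because Proposition 2 needs it. For $R\ge1$, let $\Theta'_R=\{\varphi\in\Theta':\|\varphi\|_H\le R\}$, which is convex and compact in $L^2$. Define $\Theta_R$ likewise. Put
$$J=\lceil\log_2T\rceil,\qquad \Gamma=\sqrt{\alpha R}\,(\log T)^{3/4}.$$
How large $T$ must be will never depend on $R$. In particular we may assume $\Gamma\ge1$.

### A.2.1 Increments and nets

**Lemma A.2:** *(i) For $\varphi,\psi\in\Theta'$, $E(S_t(\varphi)-S_t(\psi))^2\le C_0\alpha\|\varphi-\psi\|$.*

*(ii) For $\varphi\in\Theta_R$,*
$$P\big[S_t(\varphi)\ne1\{Y_t\le\varphi(X_t)\}\big]\le4b\int_0^1(1+|\varphi'(x)|)f(x,\varphi(x)|Z_t)\,dx+Cb^2R^2 .$$

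**Proof:** (i) The variables $S_t$ are bounded by $\|k\|_1^2$, and
$$E|S_t(\varphi)-S_t(\psi)|\le\|k\|_1^2\int_0^1\!\!\int_0^1|\varphi-\psi|\,\big\{f(x,\psi+s(\varphi-\psi)|Z_t)+Cb\big\}\,dx\,ds.$$
Apply the Cauchy–Schwarz inequality and the convexity of $\Theta'$.

(ii) Let $y_b(x)=b+\int_{|x'-x|\le b}|\varphi'(x')|dx'$, so that $\|y_b\|\le3bR$. The event requires either $X_t\notin[b,1-b]$ or $|Y_t-\varphi(X_t)|\le y_b(X_t)$. The first alternative has probability $O(b^2)$. The second has probability at most $2\int y_b(x)f(x,\varphi(x)|Z_t)dx+C\|y_b\|^2$. Exchange the integrals over $x$ and $x'$, and use $|f(x,\varphi(x)|z)-f(x',\varphi(x')|z)|\le Cy_b(x')$ for $|x-x'|\le b$. ∎

The first part of the next lemma is a case of Talagrand's ellipsoid theorem, which we prove directly.

**Lemma A.3:** *There are maps $\pi_j:\Theta'_R\to\Theta'_R$, $j\ge0$, with $\pi_0$ constant, such that $(\pi_0\varphi,\dots,\pi_j\varphi)$ takes at most $\exp(C_02^j)$ values and*
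$$\sum_j4^j\|\varphi-\pi_j\varphi\|^2\le C_0R^2.$$
*For each $j$ there is also a family of at most $\exp(C_02^j)$ nonnegative arrays $B$, called brackets, with $EB_t\le CR2^{-j}$. For every $\varphi$, one of them satisfies $|e_t(\varphi)-e_t(\pi_j\varphi)|\le B_t$ for all $t$.*

**Proof:** Let $P_j$ project onto the span $E_j$ of $\cos(\pi ix)$, $0\le i<2^j$. Put $t_j=\|\varphi-P_j\varphi\|$. Parseval's identity gives $\sum_j4^jt_j^2\le R^2$.

Start from $\psi_0=0$ and $\varepsilon_0=R$. Suppose that $\psi_j\in E_j$ and $\|\varphi-\psi_j\|\le\varepsilon_j$. The ball of radius $\varepsilon_j$ around $\psi_j$ in $E_{j+1}$ contains $P_{j+1}\varphi$, and it has an $\varepsilon_j/8$-net with at most $17^{2^{j+1}}$ points. Let $\psi_{j+1}$ be a net point nearest to $P_{j+1}\varphi$. Let $\varepsilon_{j+1}$ be $t_{j+1}+\varepsilon_j/8$, rounded up to a multiple of $R4^{-j-1}$.

Then $\|\varphi-\psi_{j+1}\|\le\varepsilon_{j+1}\le R$. So $\varepsilon_{j+1}$ takes at most $4^{j+1}$ values, which gives the count. The recursion
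$$2^{j+1}\varepsilon_{j+1}\le2^{j+1}t_{j+1}+\tfrac14\,2^j\varepsilon_j+R2^{-j-1}$$
gives $\sum_j4^j\varepsilon_j^2\le C_0R^2$. Take $\pi_j\varphi$ to be the $L^2$ projection of $\psi_j$ onto $\Theta'_R$. This does not increase the distance to $\varphi$.

By Birman and Solomjak (1967), the ball $\{\|\varphi\|_H\le R\}$ has an $R2^{-j}$-net in the supremum norm with at most $\exp(C_02^j)$ points. Let $\psi$ be the net point for $\varphi$. The region between the graphs of $\varphi$ and $\pi_j\varphi$ lies in the band
$$|y-\pi_j\varphi(x)|\le|\psi(x)-\pi_j\varphi(x)|+R2^{-j},$$
whose area is at most $CR2^{-j}$. Let $B^0_t$ be the integral over this band of the absolute product kernel centered at $(X_t,Y_t)$. If $b=0$, let it be the indicator that $(X_t,Y_t)$ is in the band. Take $B=B^0+EB^0$. ∎

Write $e^j=e(\pi_j\varphi)$. By Lemma A.2 (i), the entries of $e^{j+1}-e^j$ have variance at most $v_j=C_0\alpha\|\pi_{j+1}\varphi-\pi_j\varphi\|$. Hölder's inequality gives, for every $\varphi\in\Theta'_R$,
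$$\sum_{j<J}(2^jv_j)^{1/2}\le J^{3/4}\Big(\sum_j4^jv_j^2\Big)^{1/4}\le C_0\Gamma.\tag{9}$$

### A.2.2 Linear and bilinear forms

**Lemma A.4:** *Let $0\le i<J$. Let $a$ be a nonrandom vector that depends on $\varphi$ only through $\pi_i\varphi$, with $|a|\le1$ and $|a|_\infty\le2^{-i}$. Then*
$$E\sup_{\varphi\in\Theta'_R}|a^\top(e(\varphi)-e^i)|^2\le C_0\Gamma^2 .$$

**Proof:** We truncate along the chain, in the manner of Ossiander (1987). Put $\theta=\sqrt{R/J}$. Let $\mathcal I_i$ contain all indices, and let $\mathcal I_j=\{t:|a_t|\le\theta2^{-j}\}$ for $j>i$. Then $a^\top(e(\varphi)-e^i)$ equals
$$\sum_{j=i}^{J-1}\sum_{t\in\mathcal I_{j+1}}a_t(e_t^{j+1}-e_t^j)+\sum_{j=i}^{J-1}\sum_{t\in\mathcal I_j\setminus\mathcal I_{j+1}}a_t(e_t(\varphi)-e^j_t)+\sum_{t\in\mathcal I_J}a_t(e_t(\varphi)-e_t^J).$$
The last term is at most $C\theta$ in absolute value.

For $u\ge1$, apply (7) with $x=C_0u2^j$ to all weights, links and brackets of level $j$. With probability at least $1-C_0e^{-u}$, all these bounds hold together. By (9), the first term is then at most $C_0u(\Gamma+J\theta)$ in absolute value. For $t\notin\mathcal I_{j+1}$ we have $2^{-j}\le2|a_t|/\theta$. The second term is therefore bounded by
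$$CR\sum_j2^{-j}\sum_{t\in\mathcal I_j\setminus\mathcal I_{j+1}}|a_t|+Cu(1+J\theta)\le CR/\theta+Cu(1+J\theta).$$
The total is at most $u(C_0\Gamma+C\sqrt{RJ})$. Since $C\sqrt{RJ}\le\Gamma$ for large $T$, integrating the tail proves the claim. ∎

**Lemma A.5:** *Let $(\zeta^l,\eta^l)$ be finitely many pairs of centered arrays, with $\operatorname{Var}\zeta_t^l\le v_l$. Let $M_l\ge1$ satisfy $\sum_le^{-M_l}\le1$. Then*
$$E\max_l\frac{|\zeta^{l\top}W^\circ\eta^l|}{\sqrt{v_lM_l}+M_l\sqrt{K/T}}\le C_0\,E\max_l|L\eta^l|.\tag{10}$$
*If all $v_l=v$ and all $M_l=M$, then also*
$$E\max_l|L\zeta^l|^2\le2E\max_l\sum_tW_{tt}(\zeta^l_t)^2+C_0(vM+M^2K/T).\tag{11}$$

**Proof:** Let $\mathcal S$ be an independent, uniformly distributed subset of the indices. A subscript $\mathcal S$ sets the entries outside $\mathcal S$ to zero. Then
$$\zeta^\top W^\circ\eta=4E_{\mathcal S}\big[\zeta^\top(W\eta_{\mathcal S^c})_{\mathcal S}\big].\tag{12}$$
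Condition on $\mathcal S$ and on the observations outside it. Use (6), apply (7) with $x=uM_l$, and integrate over $u$. This bounds the left side of (10) by $C_0E\max_l|L\eta^l_{\mathcal S^c}|$. The vector $\eta^l_{\mathcal S^c}$ is the conditional mean of $\eta^l$, so Jensen's inequality gives (10).

For (11), write $|L\zeta|^2=\sum_tW_{tt}\zeta_t^2+\zeta^\top W^\circ\zeta$. Apply (10) and solve the resulting quadratic inequality. This last device is from Krahmer, Mendelson and Rauhut (2014). ∎

### A.2.3 Expansion of the criterion

Put $\mathcal C_T=\tau(1-\tau)\operatorname{tr}W$, which does not depend on $\varphi$.

**Lemma A.6:** *There is $c>0$ such that the following hold for all $R\ge1$.*

*(i) There is $\Xi_R\ge0$ with $E\Xi_R\le T^{-c}\sqrt KR^2$ such that, for all $\varphi\in\Theta_R$,*
$$\big|TQ_T(\varphi)-\mathcal C_T-|L\mu(\varphi)|^2+\mathcal G(\varphi)\big|\le\tfrac12|L\mu(\varphi)|^2+\Xi_R .$$
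*(ii) $E\sup_{\Theta'_R}\mathcal G^+\le C_0D(\alpha R)+T^{-c}D(1)R^2$.*

**Proof:** Let $i$ be the largest integer with $2^i\le\sqrt{T/K}$, and put $\tilde e=e(\varphi)-e^i$. The brackets of level $i$, together with (7) and A.3, give
$$E\sup_\varphi\sum_tW_{tt}|\tilde e_t|\le C(KR2^{-i}+2^iK/T)\le CT^{-\kappa}\sqrt K R.\tag{13}$$

(i) Take $\Theta'=\Theta$. We have
$$TQ_T=|L\mu|^2+2\mu^\top We+\sum_tW_{tt}e_t^2+\mathcal U.$$
By (2), $\sum_tW_{tt}Ee_t^2$ differs from $\mathcal C_T-\mathcal P$ by at most $CKT^{-1/2}|\mu|$. By (5), this is at most $|L\mu|^2/4+C$.

Next consider $|\sum_tW_{tt}(e_t^2-Ee_t^2)|$. By Hoeffding's inequality, its maximum over the values of $\pi_i$ has mean at most $CKT^{-1/2}2^{i/2}\le C\sqrt K(K/T)^{1/4}$. The passage from $\pi_i\varphi$ to $\varphi$ is controlled by (13).

It remains to treat the cross term. By Jackson's theorem, each $\mu(\varphi)$ is uniformly within $C/T$ of a polynomial of degree at most $K^{1/(4d)}$ in each variable. Let $\Pi_0$ project onto the image of these polynomials under $L$. Then
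$$2|\mu^\top We|\le|L\mu|^2/4+C|\Pi_0Le|^2+C.$$
The quantity $|\Pi_0Le|^2$ is a sum of at most $CK^{1/4}$ terms $(a^\top e)^2$ with fixed $|a|\le C_0$. By Lemma A.4 at level $0$, its supremum has mean at most $CK^{1/4}R(\log T)^{3/2}$. This proves (i).

(ii) Let $\mathcal H^2=E\max_{j\le i}\max_\varphi|Le^j|^2$. We have
$$\mathcal U(\pi_{j+1}\varphi)-\mathcal U(\pi_j\varphi)=(e^{j+1}-e^j)^\top W^\circ(e^{j+1}+e^j).$$
Apply (10) to all links with $j<i$, taking $M=C_02^j$ at level $j$. With (6), (9) and $2^i\sqrt{K/T}\le1\le\Gamma$, this gives
$$E\max_{j\le i}\max_\varphi|\mathcal U(\pi_j\varphi)|\le C_0(\sqrt K+\Gamma\mathcal H).$$
Hence $\mathcal H^2\le C_0(K+\Gamma\mathcal H)$, and so $\mathcal H\le C_0(\sqrt K+\Gamma)$.

Since $W$ is positive semidefinite,
$$\mathcal U(\varphi)\ge\mathcal U(\pi_i\varphi)+2\tilde e^\top W^\circ e^i-\sum_tW_{tt}\tilde e_t^2 .$$
Decouple the middle term by (12), and condition as in Lemma A.5. By (6), the weights
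$$a=\frac{(We^i_{\mathcal S^c})_{\mathcal S}}{C_0\max_\varphi|Le^i_{\mathcal S^c}|}$$
satisfy the hypotheses of Lemma A.4. Therefore $E\sup|\tilde e^\top W^\circ e^i|\le C_0\Gamma\mathcal H$. With (13) we obtain
$$E\sup_{\Theta'_R}(-\mathcal U)^+\le C_0\Gamma\sqrt K+C_0\Gamma^2+CT^{-\kappa}\sqrt KR .$$
Finally, Lemma A.2 (ii) gives $|\mathcal P|\le C_0Kb\alpha R+CKb^2R^2$. Adding the two bounds proves (ii). ∎

**Lemma A.7:** *Let $1\le R_*=T^{o(1)}$ be deterministic. There is $\Upsilon\ge0$ with $E\Upsilon\le C_0D(\alpha R_*)$ such that, for all $\varphi\in\Theta'$ with $\|\varphi\|_H\le T$,*
$$TQ_T(\varphi)\ge\mathcal C_T+\tfrac12|L\mu(\varphi)|^2-\Upsilon\Big(\nu^{3/2}+\frac{\nu^2}{\log T}\Big),\qquad \nu:=1+\frac{\|\varphi\|_H}{R_*}.$$

**Proof:** With $R_l=2^lR_*$, take
$$\Upsilon=4\sum_{l=0}^J\frac{\sup_{\Theta'_{R_l}}\mathcal G^++\Xi_{R_l}}{2^{3l/2}+4^l/\log T}.$$
We have $D(\alpha R_l)\le2^lD(\alpha R_*)$, and the terms with a factor $T^{-c}$ contribute $o(D(1))$. This bounds $E\Upsilon$. The smallest $l$ with $R_l\ge\|\varphi\|_H$ satisfies $2^l\le2\nu$, so Lemma A.6 (i) gives the inequality. ∎

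### A.2.4 Consistency

Take $\Theta'=\Theta$ and $R_*$ as in Lemma A.7. Suppose that $\lambda_T\xrightarrow{p}0$ and
$$D(R_*)+Tb^{2m}=O_p(T\lambda_TR_*^2).\tag{14}$$
Then $\lambda_T\ge1/T$ w.p.a.1. Since $Q_T$ is bounded, $\|\hat\varphi\|_H\le T$ w.p.a.1.

Lemmas A.2 and A.6 (i), with (6) and (8), give $TQ_T(\varphi_0)\le\mathcal C_T+O_p(D(1)+Tb^{2m})$. Compare the penalized criterion at $\hat\varphi$ and at $\varphi_0$, use Lemma A.7, and divide by $T\lambda_TR_*^2$. With $\nu$ evaluated at $\hat\varphi$, we get
$$(\nu-1)^2+\frac{|L\mu(\hat\varphi)|^2}{2T\lambda_TR_*^2}\le O_p(1)\Big(\nu^{3/2}+\frac{\nu^2}{\log T}\Big).$$
Thus $\nu=O_p(1)$. By (5) and (8),
$$\|\hat\varphi\|_H=O_p(R_*),\qquad Q_\infty(\hat\varphi)=O_p(\lambda_TR_*^2).\tag{15}$$

Under the hypotheses of Proposition 1, (14) holds with $R_*=1$. Each $\Theta_R$ is compact in the supremum norm, and $Q_\infty$ is continuous and vanishes only at $\varphi_0$. So (15) implies uniform consistency. ∎

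## Appendix 3: Proof of Proposition 2

Put $\Lambda=q_0^{-3/4}$. On $[\tau-\vartheta,\tau+\vartheta]$ we have $G'\le1/q_0$, and $\int G'\le1$. Treating separately the $v$ within $\sqrt{q_0}/2$ of $0$ or $1$ gives $\int_0^1G'(\tau+\vartheta\cos\pi v)\,dv\le C_0q_0^{-1/2}$. Hence, for every integer $n\ge1$,
$$\int_0^1G'(\tau+\vartheta\cos\pi nv)^2dv\le C_0\Lambda^2.\tag{16}$$
For $\varphi=G\circ u\circ F$, a change of variable gives
$$\|\varphi'\|^2\le C_0\int G'(u)^2u'^2\,dv,\qquad \int|\varphi'|f(x,\varphi(x)|z)\,dx=\int|u'|\,p(F^{-1}(v))f_{V|Z}(v|z)\,dv.\tag{17}$$

### A.3.1 Curves that attain the gain

**Lemma A.8:** *Let $n\to\infty$ be integers with $n=T^{o(1)}$. W.p.a.1 there is $\tilde\varphi\in\Theta$ such that*
$$\|\tilde\varphi\|_H\le C_1\Lambda n,\qquad \sup_z|\mathcal A(\tilde\varphi)(z)-\tau|\le s_n+1/T,\qquad \mathcal G(\tilde\varphi)\ge c_1D(n).$$
*The constants $C_1,c_1>0$ depend only on $\tau,d,k,\kappa$ and $p$.*

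**Proof:** We construct one curve for each term of $D(n)$.

**(i) A smooth oscillating curve.** Let $u_0(v)=\tau+\vartheta\cos(\pi nv)$ and $\varphi_n=G\circ u_0\circ F$. By (4), (16) and (17), this curve satisfies the first two bounds of the lemma.

Suppose $b>0$, and put $\Phi_s(y)=\int k(w)\bar k(y+sw)\,dw$. If $X_t=x\in[b,1-b]$ and $Y_t=\varphi_n(x)-by$, then
$$S_t(\varphi_n)=\Phi_{\varphi_n'(x)}(y)+O(bn^2).$$
Both $S_t$ and $\Phi_{\varphi_n'(x)}(y)$ belong to $\{0,1\}$ unless $|y|\le Cn$. For $s\ne0$, $\Phi_s$ is the convolution of $k$ with $\bar k(\cdot/|s|)$, so it is within $C$ of $\bar k(\cdot/|s|)$ in $L^1$. By A.2, $\int\Phi_s(1-\Phi_s)\ge c_0|s|-C$. Using (17) and $n\to\infty$,
$$E[S_t(1-S_t)]\ge c_0b\int|\varphi_n'|f(x,\varphi_n(x)|Z_t)\,dx-Cb-Cb^2n^3\ge c_0bn .$$
With (6), and also when $b=0$,
$$\mathcal G(\varphi_n)\ge c_0Kbn-O_p(\sqrt K).\tag{18}$$

**(ii) Multiscale perturbations.** Set
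$$\delta=T^{-\kappa/4},\qquad \sigma=n/\sqrt{\log T},\qquad \mathcal J=\{j:\delta^{5/4}\le6^{-j}\le\delta\}.$$
By A.3, each of $1/K$, $b$ and $\sqrt{K/T}$ is at most $\delta^4$. Also $c_0\log T\le|\mathcal J|\le C_0\log T$.

A *cell* of level $j\in\mathcal J$ is an interval $I=[l6^{-j},(l+1)6^{-j})\subset[0,1]$. There are at most $M:=2\delta^{-5/4}$ cells. Let $\Psi$ interpolate linearly the values $0,1,1,0,-1,-1,0$ at $0,\frac16,\dots,1$, and vanish elsewhere. Let $\Psi_I$ be its horizontal rescaling to $I$. Let $I^\circ$ be the second sixth of $I$, on which $\Psi_I=1$.

For signs $\epsilon=(\epsilon_I)$, define
$$w_\epsilon=\sigma\sum_I\epsilon_I|I|\Psi_I,\qquad u_\epsilon=u_0+w_\epsilon-\Pi w_\epsilon,\qquad \varphi_\epsilon=G\circ u_\epsilon\circ F,$$
where $\Pi$ projects onto the functions $\cos(\pi lv)$ with $0\le l\le\delta^{-1/4}$.

We have $\|w_\epsilon\|_\infty\le2\sigma\delta$. Since $\int\Psi=0$, the $l$-th cosine coefficient of $w_\epsilon$ is $O(l\sigma\delta^2)$. Hence
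$$\|\Pi w_\epsilon\|_\infty\le C\sigma\delta^{3/2},\qquad\|(\Pi w_\epsilon)'\|_\infty=o(1).$$
The perturbation $u_\epsilon-u_0$ has no frequency up to $\delta^{-1/4}$. So (4) and the decay of $s_j$ give the second bound of the lemma for every $\varphi_\epsilon$.

The derivatives $\Psi_I'$ are orthogonal. On each cell of the coarsest level, the average of $w_\epsilon'^2$ is therefore $24\sigma^2|\mathcal J|\le C_0n^2$. On such a cell, $G'(u_\epsilon)$ and $G'(u_0)$ are uniformly within $o(1)$ of a common constant. Now (16), (17) and Lemma A.2 (ii) give
$$\|\varphi_\epsilon\|_H\le C_0\Lambda n,\qquad P\big[S_t(\varphi_\epsilon)\ne1\{U_t\le u_\epsilon(V_t)\}\big]\le C_0bn,\qquad|\mathcal P(\varphi_\epsilon)|\le C_0Kbn.\tag{19}$$

**(iii) Reduction to a linear form.** Put
$$\omega=\delta^{2/3},\qquad \tilde U_t=U_t-u_0(V_t),\qquad \mathcal T=\{t:|\tilde U_t|\le\omega\}.$$
Let $\mathcal F$ be generated by all the $V_t$, the set $\mathcal T$, and the $U_t$ with $t\notin\mathcal T$. Given $\mathcal F$, the $\tilde U_t$ with $t\in\mathcal T$ are independent and uniform on $[-\omega,\omega]$.

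Let $\xi_t^0$ equal $1$, $1/2$ or $0$ according as $\tilde U_t$ is below, in or above this interval. The array $\xi=\xi^0-E\xi^0$ is $\mathcal F$-measurable, and its entries have variance at least $c_0$.

Suppose $t\in\mathcal T$ and $V_t\in I^\circ$. The *core* of $(t,I)$ is the interval of length $\sigma|I|$ whose center is the partial sum of $w_\epsilon(V_t)$ over the levels coarser than that of $I$. The cell $I$ moves this partial sum by $\epsilon_I\sigma|I|$. All finer cores, and the final value $w_\epsilon(V_t)$, lie within $\sigma|I|/5$ of the new partial sum. It follows that the cores of a given $t$ are disjoint. It also follows that the core of $(t,I)$ lies below $w_\epsilon(V_t)$ if $\epsilon_I=1$, and above it otherwise.

For these pairs, put
$$\chi_{tI}(\epsilon)=1\{\tilde U_t\text{ is in the core of }(t,I)\}-\sigma|I|/(2\omega),$$
and put $\chi_{tI}=0$ for all other pairs.

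Let $\beta_t$ be the proportion of the core-free part of $[-\omega,\omega]$ that lies below $w_\epsilon(V_t)$. Then $\beta_t=1/2+O(\sigma\delta/\omega)$. Set $\zeta_t(\epsilon)=1\{\tilde U_t\le w_\epsilon(V_t)\}-\beta_t$ if $t\in\mathcal T$ and $\tilde U_t$ is in none of its cores. Set $\zeta_t(\epsilon)=0$ otherwise.

For fixed $\epsilon$, the array
$$\Delta_t(\epsilon)=\tfrac12\sum_I\epsilon_I\chi_{tI}(\epsilon)+\zeta_t(\epsilon)$$
is centered and vanishes outside $\mathcal T$. It satisfies
$$\xi^0_t+\Delta_t=1\{\tilde U_t\le w_\epsilon(V_t)\}+O(\sigma\delta/\omega)\,1\{t\in\mathcal T\}.$$
By (19), the centered array $\rho=e(\varphi_\epsilon)-\xi-\Delta$ therefore has variances at most
$$C(\sigma^2\delta^2/\omega+\sigma\delta^{3/2}+bn)\le\delta^{4/3}T^{o(1)}.$$

Now expand
$$\mathcal U(\varphi_\epsilon)=\xi^\top W^\circ\xi+2\Delta^\top W^\circ\xi+\Delta^\top W^\circ\Delta+\rho^\top W^\circ(2e(\varphi_\epsilon)-\rho).$$
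There are at most $e^M$ sign vectors, $M\le K$, and $M\sqrt{K/T}\le2\delta^{11/4}$. By (11),
$$E\max_\epsilon|L\Delta|^2\le CK\omega,\qquad E\max_\epsilon|L(2e(\varphi_\epsilon)-\rho)|^2\le CK.$$
By (10), the absolute values of the last two terms of the expansion have expected maximum at most $\sqrt K\delta^{1/24}T^{o(1)}=o(\sqrt K)$. The first term is $O_p(\sqrt K)$ by (6). With $a=W^\circ\xi$, we conclude that, uniformly in $\epsilon$,
$$\mathcal U(\varphi_\epsilon)=\sum_I\epsilon_IN_I(\epsilon)+2a^\top\zeta(\epsilon)+O_p(\sqrt K),\qquad N_I(\epsilon):=\sum_ta_t\chi_{tI}(\epsilon).\tag{20}$$
The vector $a$ is $\mathcal F$-measurable. By (6), $|a|=O_p(\sqrt K)$ and $|a|_\infty=O_p(K/\sqrt T)=o_p(1)$.

**(iv) Choice of the signs.** The variable $N_I$ depends only on signs of coarser levels. Going from coarse to fine, choose $\epsilon_I^*$ so that $\epsilon_I^*N_I=-|N_I|$, with $\epsilon^*_I=1$ in case of a tie.

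Given $\mathcal F$, this procedure uses only the record of which core, if any, contains each $\tilde U_t$. A record determines the signs and hence the cores. The event that it occurs is thus a product set in $(\tilde U_t)_{t\in\mathcal T}$, and the lengths of its factors do not depend on the signs. This has two consequences.

First, given $\mathcal F$ and the record, the $\zeta_t(\epsilon^*)$ are independent and centered. So $a^\top\zeta(\epsilon^*)=O_p(\sqrt K)$.

Second, given $\mathcal F$, the matrix $(\chi_{tI}(\epsilon^*))$ has the same law as for a fixed $\epsilon$. Its rows are independent and have $\ell^1$ norm at most $2$. The Efron–Stein inequality gives
$$\sum_I|N_I|=\sum_IE\big[|N_I|\,\big|\,\mathcal F\big]+O_p(\sqrt K).\tag{21}$$

To bound these conditional means, put $\iota_t=1\{t\in\mathcal T,V_t\in I^\circ\}$ and $\Sigma_I=\sum_ta_t^2\iota_t$. We have $\omega|I|/6\le E\iota_t\le\omega|I|/2$, and $a_t$ is independent of observation $t$. Lemma A.1 then gives
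$$c_0K\omega|I|\le E\Sigma_I\le C_0K\omega|I|.$$
Resampling observation $s$, which replaces $\iota_s$ by $\iota_s'$, changes $\Sigma_I$ by at most
$$a_s^2(\iota_s+\iota_s')+2\Big|\sum_tW^\circ_{st}a_t\iota_t\Big|+\sum_t(W^\circ_{st})^2\iota_t .$$
We have $Ea_s^4\le C(K/T)^2$ and $\|W^\circ\|_{op}\le C$. The Efron–Stein inequality and (6) therefore give $\operatorname{Var}\Sigma_I\le CK\omega|I|$.

Call $I$ *good* if $\Sigma_I\ge E\Sigma_I/2$. Since $K\omega|I|\ge\delta^{-2}$, each cell is good with probability $1-o(1)$, uniformly. The lengths of all cells add up to $|\mathcal J|$. By Markov's inequality, those of the good cells add up to at least $|\mathcal J|/2$ w.p.a.1.

For a good cell, $N_I$ is conditionally a sum of independent centered terms bounded by $|a|_\infty$. Its conditional variance $s^2$ is at least $c_0K\sigma|I|^2\ge1$. When $|a|_\infty\le1$, its fourth moment is at most $4s^4$. Hölder's inequality then gives $E[|N_I|\mid\mathcal F]\ge s/2\ge c_0\sqrt{K\sigma}\,|I|$.

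Note that $\sqrt{K\sigma}\log T=\sqrt{Kn}(\log T)^{3/4}$. Summing over the good cells and using (19)–(21), we get w.p.a.1
$$\mathcal G(\varphi_{\epsilon^*})\ge c_0\sqrt{Kn}\,(\log T)^{3/4}-C_0Kbn.\tag{22}$$
A convex combination of (18) and (22), with a small fixed weight on (22), is at least $c_1D(n)$ w.p.a.1. So one of $\varphi_n$ and $\varphi_{\epsilon^*}$ serves as $\tilde\varphi$. ∎

### A.3.2 Comparison with curves near the truth

Write $\mathcal L(\varphi)=TQ_T(\varphi)+T\lambda_T\|\varphi\|_H^2-\mathcal C_T$. Let $n$ be the largest integer such that
$$c_1D(n)\ge2T\lambda_T(C_1\Lambda n)^2.$$
The ratio $D(sx)/D(x)$ always lies between $\sqrt s$ and $s$, so $n$ has the same order as $R_T$. Hence $n\to\infty$, $n=T^{o(1)}$ and $s_n\le T^{-1/2}$. Maximality of $n$ gives $T\lambda_T\Lambda^2n^2\ge c_0D(n)$.

For the curve of Lemma A.8, (8) gives
$$|L\mu(\tilde\varphi)|^2\le C(1+Tb^{2m})=O(D(1))=o(D(n)).$$
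By Lemma A.6 (i) and Definition 1, w.p.a.1,
$$\mathcal L(\hat\varphi)\le\mathcal L(\tilde\varphi)+1\le-c_1D(n)/3.\tag{23}$$
Also $\|\hat\varphi\|_H\le T$, because $\lambda_T\ge1/T$.

Now take $\Theta'=\{\varphi\in\Theta:\|\varphi-\varphi_0\|\le r\}$. On this set $\|q\circ\varphi\|\le2q_0$, so we may take $\alpha=C_0q_0$. Apply Lemma A.7 with $R_*=\Lambda n$. Then
$$E\Upsilon\le C_0D(C_0q_0^{1/4}n)\le C_0q_0^{1/8}D(n).$$
For every $\varphi\in\Theta'$ with $\|\varphi\|_H\le T$,
$$\mathcal L(\varphi)\ge c_0D(n)(\nu-1)^2-2\Upsilon\nu^2\ge(c_0D(n)-4\Upsilon)(\nu-1)^2-4\Upsilon .$$
So (23) and $\hat\varphi\in\Theta'$ can both hold only if $4\Upsilon\ge\min\{c_0,c_1/3\}D(n)$. By Markov's inequality, this has probability at most $C_0q_0^{1/8}$. Every step applies equally along a subsequence. ∎

## Appendix 4: Proofs of Propositions 3 and 4

We use the fact that $R_T\le1$ if and only if $\lambda_T\ge\ell_T$, and that otherwise
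$$(\ell_T/\lambda_T)^{2/3}\le R_T\le\ell_T/\lambda_T.$$

**Proof of Proposition 3:** Proposition 1 shows that (ii) implies (i).

Suppose that (ii) fails, and put $\lambda_T=\max\{\underline\lambda_T,\ell_T/\log T\}$. Then $R_T\le\log T$, and $R_T$ is unbounded. Choose $T_1<T_2<\cdots$ with $R_{T_j}\ge j^2$, and set $s_j=\min\{3^{-j},T_j^{-1/2}\}$. This sequence is admissible in Section 4.1, and $j_{T_j}\le j$. Choose a valley density with $C_0q_0^{1/8}\le\varepsilon$, and apply Proposition 2 along $(T_j)$. ∎

**Proof of Proposition 4:** Here $j_T$ has order $\log T$, and $\ell_T^*=D(\log T)/(T\log^2T)$. In case (ii), $R_T/\log T\to\infty$ and $R_T=T^{o(1)}$, so Proposition 2 applies.

In case (i), $R_T=o(\log T)$. Proposition 1 covers the sample sizes with $R_T\le1$. For the others, (14) holds with $R_*=R_T$. Then (15) gives
$$\|\hat\varphi\|_H=o_p(\log T),\qquad Q_\infty(\hat\varphi)=O_p(T^{-1/2}).$$

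Write $\hat\varphi=G\circ\hat u\circ F$, and let $N=\lfloor(\log_3T)/8\rfloor$. By (4), the cosine coefficients of $\hat u-\tau$ satisfy
$$\sum_{j\le N}\gamma_j^2\le CT^{1/4}Q_\infty(\hat\varphi)\xrightarrow{p}0.$$
For the remaining coefficients, fix $\varepsilon\in(0,1/2)$. Restrict $\hat u$ to $[\varepsilon,1-\varepsilon]$ and extend it continuously by constants. This changes $\hat u$ by at most $\sqrt{2\varepsilon}$ in $L^2$. The new function has a derivative with $L^2$ norm at most $C_\varepsilon\|\hat\varphi\|_H$. Hence
$$\Big(\sum_{j>N}\gamma_j^2\Big)^{1/2}\le\sqrt{2\varepsilon}+C_\varepsilon\|\hat\varphi\|_H/N=\sqrt{2\varepsilon}+o_p(1).$$
Thus $\|\hat u-\tau\|\xrightarrow{p}0$. Since $G$ is continuous and bounded, and $p>0$ on $(0,1)$, it follows that $\|\hat\varphi-\varphi_0\|\xrightarrow{p}0$. ∎
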